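# Two minimax inequalities for lattice-valued step functions and the theorem of Desargues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the lattices that can replace the real line in two minimax inequalities of Balaj, for semicontinuous functions with finitely many values on nondegenerate compact $G$-convex spaces. If some player has at least three pure strategies, each inequality is equivalent to distributivity. With two pure strategies for each player, the inequality of Ky Fan type is equivalent to the modular law, and the two-function inequality is equivalent to an explicit infinite scheme of Desargues type. For complemented lattices this scheme reduces to the Arguesian law. In general it cannot be replaced by finitely many first-order axioms: for every $k$ we construct a finite lattice in which the two-function inequality with two pure strategies holds for functions with at most $k$ values, but not for all step functions.

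*Keywords:* $G$-convex space; Minimax inequality; Modular lattice; Arguesian lattice; Linear lattice

## 1. Introduction

Balaj [1] extended to $G$-convex spaces both the Ky Fan minimax inequality [2] and Fan's two-function inequality [3]. Many related results weaken the structure of the domain and keep real values; see Kindler [4] and Park [5]. Bardaro and Ceppitelli [6] allowed values in Riesz spaces, which are distributive lattices. The convexity assumptions in [1] involve only maxima and minima, so they make sense in every lattice, and one may ask how far the range can be generalized.

We answer this question for semicontinuous functions with finitely many values, on compact $G$-convex spaces satisfying a mild nondegeneracy condition. The admissible lattices are exactly the following.

| | Two pure strategies for each player | At least three for some player |
|---|---|---|
| First inequality | modular | distributive |
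| Second inequality | satisfying condition (P) below | distributive |

Condition (P) is geometric. The lattice of a projective plane satisfies it if and only if the plane satisfies the theorem of Desargues. Our main example, Theorem 7, shows that in general neither the Arguesian law nor any other finite list of first-order axioms is equivalent to (P). We know of no earlier connection between minimax inequalities and the Arguesian law.

We now fix the terminology. All topological spaces are Hausdorff, and $\langle D\rangle$ is the family of nonempty finite subsets of $D$.

A *$G$-convex space* $(X,D;\Gamma)$ is given by a space $X$, a nonempty set $D$ and sets $\Gamma(A)\subset X$ for $A\in\langle D\rangle$. For each $A$ there must be a continuous map $\Phi_A$ from the simplex with vertex set $A$ into $X$ which sends the face spanned by each $J\in\langle A\rangle$ into $\Gamma(J)$. We call the elements of $D$ *pure strategies*.

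The space is *nondegenerate* if there are two pure strategies, denoted $0$ and $1$, for which the sets
$$C_0=\overline{\Gamma(\{0\})},\qquad C_1=\overline{\Gamma(\{1\})}$$
are disjoint. This is automatic when $D\subset X$, $|D|\ge2$ and $\Gamma(\{z\})=\{z\}$ for all $z$. A *segment* is a nondegenerate compact $G$-convex space with $D=\{0,1\}$. The *standard segment* is $X=[0,1]$ with $\Gamma(A)=\operatorname{co}A$.

Let $L$ be a lattice. A *step function* is a function into $L$ with finitely many values, so that all joins and meets of its values exist. A step function $f$ on a topological space is *upper semicontinuous* if each point $x$ has a neighborhood on which $f\le f(x)$. Equivalently, all the sets $\{f\ge\lambda\}$, $\lambda\in L$, are closed. *Lower semicontinuity* is defined dually. We write $\bot$ for the meet of the finitely many elements under discussion.

We say that **inequality (I)** holds in $L$ on $(X,D;\Gamma)$ if
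$$\bigwedge_{x\in X}t(x,x)\le\bigvee_{x\in X}\bigwedge_{z\in D}s(x,z)\tag{I}$$
for all step functions $t:X\times X\to L$ and $s:X\times D\to L$ such that:

(i) $t(x,u)\le\bigvee_{z\in A}s(x,z)$ whenever $u\in\Gamma(A)$;

(ii) $s$ is upper semicontinuous in the first variable.

We say that **inequality (II)** holds in $L$ on $(X_1,D_1;\Gamma_1)$ and $(X_2,D_2;\Gamma_2)$ if
$$\bigwedge_{y\in X_2}\bigvee_{z\in D_1}s_1(z,y)\le\bigvee_{x\in X_1}\bigwedge_{w\in D_2}s_2(x,w)\tag{II}$$
for all step functions $t_1,t_2:X_1\times X_2\to L$, $s_1:D_1\times X_2\to L$ and $s_2:X_1\times D_2\to L$ such that:

(i) $t_1\le t_2$;

(ii) $t_1(x,y)\ge\bigwedge_{z\in A}s_1(z,y)$ whenever $x\in\Gamma_1(A)$;

(iii) $t_2(x,y)\le\bigvee_{w\in B}s_2(x,w)$ whenever $y\in\Gamma_2(B)$;

(iv) each $s_1(z,\cdot)$ is lower semicontinuous and each $s_2(\cdot,w)$ is upper semicontinuous.

**Remark 1.** These are Theorems 3 and 4 of [1], with $f=s$ and $f_i=s_i$, and with ordinary semicontinuity in place of transfer semicontinuity (see Remark 3). In the real case the restriction to step functions loses nothing, since one can compose with the indicators of $(\lambda,\infty)$ and $[\lambda,\infty)$.

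**Remark 2.** The functions $t,t_1,t_2$ can be eliminated.

(a) Inequality (I) says that $e\le\bigvee_x\bigwedge_z s(x,z)$ for every $e\in L$ satisfying
$$e\le\bigvee_{z\in A}s(x,z)\quad\text{whenever }x\in\Gamma(A).\tag{1}$$
Given $t$, take $e=\bigwedge_x t(x,x)$. Given $e$, take $t=e$ on the diagonal and $t=\bot$ elsewhere.

(b) Functions $t_1,t_2$ as in (II) exist if and only if
$$\bigwedge_{z\in A}s_1(z,y)\le\bigvee_{w\in B}s_2(x,w)\quad\text{whenever }x\in\Gamma_1(A),\ y\in\Gamma_2(B).\tag{2}$$
Necessity is clear. For sufficiency, let $t_1(x,y)=t_2(x,y)$ be the join of the left sides over all $A$ with $x\in\Gamma_1(A)$, or $\bot$ if there is no such $A$.

For $e,d\in L$, an *$(e,d)$-path* is a finite sequence of pairs $(u_i,v_i)$ such that
$$e\le u_i\vee v_i,\qquad u_i\wedge v_i\le d,$$
and consecutive pairs are comparable in $L\times L$. We consider the following condition.

**(P)** If $(u_i,v_i)_{i=0}^N$ is an $(e,d)$-path, $(p_j,q_j)_{j=0}^M$ is a $(d,c)$-path, and
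$$u_0\le p_0,\qquad u_N\le q_0,\qquad v_0\le p_M,\qquad v_N\le q_M,\tag{3}$$
then $e\le c$.

For $n\ge3$, the *Desargues implication for $n$-gons* is:

**(D$_n$)** If $(a_1\vee b_1)\wedge(a_n\vee b_n)\le a_i\vee b_i$ for $1\le i\le n$, then
$$(a_1\vee a_n)\wedge(b_1\vee b_n)\le\bigvee_{i=1}^{n-1}\big[(a_i\vee a_{i+1})\wedge(b_i\vee b_{i+1})\big].$$

A lattice is *modular* if $a\le g$ implies $g\wedge(a\vee b)=a\vee(g\wedge b)$. It is *Arguesian* if it is modular and satisfies (D$_3$); this is equivalent to Jónsson's Arguesian identity [7]. It is *linear* if it is isomorphic to a lattice of pairwise commuting equivalence relations, in which meet is intersection and join is composition. Lattices of subspaces, of submodules and of normal subgroups are linear.

## 2. Main results

The distributive case follows directly from [1].

**Lemma 1.** *Inequalities (I) and (II) hold in every distributive lattice on all compact $G$-convex spaces.*

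**Proof.** The values of the given functions generate a finite distributive lattice. If an inequality fails, some homomorphism from this lattice to $\{0,1\}$ sends its left side to $1$ and its right side to $0$. Composition with this homomorphism preserves all the hypotheses. This contradicts the real-valued inequalities [1, Theorems 3 and 4]. $\square$

The substitution in the next lemma is a standard device for modular lattices; compare [7].

**Lemma 2.** *Let $(u_i,v_i)$ be an $(e,d)$-path in a modular lattice, and put*
$$u_i^*=u_i\wedge(v_i\vee e),\qquad v_i^*=v_i\wedge(u_i\vee e).$$
*Then $(u_i^*,v_i^*)$ is an $(e,d)$-path, and the elements $u_i^*\vee d$ and $v_i^*\vee d$ do not depend on $i$.*

**Proof.** The substitution is monotone and decreases each pair. By modularity,
$$u_i^*\vee v_i=(u_i\vee v_i)\wedge(v_i\vee e)=v_i\vee e,$$
and hence $u_i^*\vee v_i^*=(u_i^*\vee v_i)\wedge(u_i\vee e)\ge e$. This proves the first assertion.

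If $(u_i,v_i)\le(u_l,v_l)$, the displayed equality gives $v_l\vee e=v_l\vee u_i^*$. Therefore
$$u_l^*=u_l\wedge(v_l\vee u_i^*)=(u_l\wedge v_l)\vee u_i^*,$$
so $u_l^*\vee d=u_i^*\vee d$. The argument for $v_i^*$ is symmetric. $\square$

We shall also use the following observation. Let a pair of step functions on $[0,1]$ be both upper semicontinuous or both lower semicontinuous. Then its values at $0$ and $1$ are joined by a finite sequence of its values in which consecutive pairs are comparable. Indeed, comparability of values generates an equivalence relation on $[0,1]$ whose classes are open, so there is only one class.

**Theorem 3.** *Let $(X,D;\Gamma)$ be a nondegenerate compact $G$-convex space and $L$ a lattice.*

(i) *If $|D|=2$, then (I) holds if and only if $L$ is modular.*

(ii) *If $|D|\ge3$, then (I) holds if and only if $L$ is distributive.*

**Proof.** Sufficiency in (ii) is Lemma 1. Suppose that $D=\{0,1\}$, that $L$ is modular and that (1) holds. Let $c$ be the right side of (I). Restricting $(s(\cdot,0),s(\cdot,1))$ along $\Phi_{\{0,1\}}$ gives an $(e,c)$-path $(u_i,v_i)_{i=0}^N$ with $e\le u_0$ and $e\le v_N$. Then $e\le u_0^*$ and $u_N^*=u_N\wedge v_N\le c$. By Lemma 2,
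$$e\le u_0^*\vee c=u_N^*\vee c=c.$$

For necessity, take $a,b,g\in L$, put $e=g\wedge(a\vee b)$, and let $a'\ge a\vee e$. Define
$$\big(s(x,0),s(x,1)\big)=\begin{cases}(a',b),&x\in C_0,\\ (a,a\vee b),&x\in C_1,\\ (a,b),&\text{otherwise},\end{cases}\qquad s(x,z)=g\quad(z\ne0,1).\tag{4}$$
These functions are upper semicontinuous and satisfy (1).

If $|D|=2$, assume $a\le g$ and take $a'=g$. Then (I) gives $g\wedge(a\vee b)\le a\vee(g\wedge b)$, which is the modular law. If $|D|\ge3$, take $a'=a\vee b$. Then (I) gives $g\wedge(a\vee b)\le(g\wedge a)\vee(g\wedge b)$, which is the distributive law. $\square$

**Remark 3.** Some nondegeneracy is needed, since (I) holds in every lattice when $\Gamma\equiv X$.

Moreover, (i) does not extend to transfer semicontinuity, defined as in [1] with "$<\lambda$" read as "$\not\ge\lambda$". Take the five-element modular lattice with atoms $\alpha,\beta,\gamma$. On the standard segment, let $(s(x,0),s(x,1))$ equal $(\gamma,\bot)$ at $0$, $(\alpha,\beta)$ on $(0,1)$, and $(\bot,\gamma)$ at $1$. This function is transfer upper semicontinuous and satisfies (1) with $e=\gamma$, but the right side of (I) is $\bot$.

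**Theorem 4.** *Let $(X_1,D_1;\Gamma_1)$ and $(X_2,D_2;\Gamma_2)$ be nondegenerate compact $G$-convex spaces and $L$ a lattice.*

(i) *If $|D_1|=|D_2|=2$, then (II) holds if and only if $L$ satisfies (P). In that case $L$ is modular.*

(ii) *Otherwise, (II) holds if and only if $L$ is distributive.*

**Proof.** Let $C_0,C_1\subset X_1$ and $C_0',C_1'\subset X_2$ be the sets given by nondegeneracy.

We first show that (II) implies modularity in (i) and distributivity in (ii). With $a,b,g,a',e$ as in the preceding proof, define $s_2$ on $X_1\times D_2$ by (4). Put $s_1(0,y)=e$ for $y\notin C_1'$, put $s_1(1,y)=e$ for $y\notin C_0'$, and put $s_1=\bot$ in all other cases. Then $s_1$ is lower semicontinuous in $y$, and the left side of (II) is $e$.

In (2), the left side is at most $e$, and the right side is at least $e$ unless $B=\{0\}$ or $B=\{1\}$. If $B=\{j\}$ with $j\in\{0,1\}$, the left side is $\bot$ unless $A=\{j\}$. In that case $x\in C_j$, so $s_2(x,j)\ge e$. Thus (2) holds.

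As before, (II) now gives modularity if $|D_2|=2$ and distributivity if $|D_2|\ge3$. The case $|D_1|\ge3$ follows by interchanging the spaces and reversing the order of $L$. Together with Lemma 1, this proves (ii).

From now on both spaces are segments. Assume (P) and (2), and let $e$ and $c$ be the left and right sides of (II). Put
$$d=\bigvee_{y\in\Gamma_2(\{0,1\})}\big[s_1(0,y)\wedge s_1(1,y)\big].$$
By (2), $d\le s_2(x,0)\vee s_2(x,1)$ for all $x\in\Gamma_1(\{0,1\})$. Restricting $s_1$ and $s_2$ along the two maps $\Phi_{\{0,1\}}$ therefore gives an $(e,d)$-path and a $(d,c)$-path. The four cases of (2) in which $A$ and $B$ are singletons give (3). Hence $e\le c$.

Conversely, assume (II), so that $L$ is modular, and consider two paths as in (P). Apply Lemma 2 to the first path. Apply it also to the second, which is a $(c,d)$-path in the dual lattice. This decreases the first path and increases the second, so (3) is preserved. We may thus assume that
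$$u_i\vee d,\qquad v_i\vee d,\qquad p_j\wedge d,\qquad q_j\wedge d$$
do not depend on $i$ and $j$. Then, for all $i$ and $j$,
$$\begin{gathered}u_i\le u_0\vee d\le p_0\vee q_0,\qquad v_i\le v_0\vee d\le p_M\vee q_M,\\ u_0\wedge v_0\le p_0\wedge d\le p_j,\qquad u_N\wedge v_N\le q_0\wedge d\le q_j,\\ u_i\wedge v_i\le d\le p_j\vee q_j.\end{gathered}\tag{5}$$

Divide $[0,1]$ into $N+1$ intervals and assign to them the pairs $(u_i,v_i)$ in order, using the smaller of the two adjacent pairs at each division point. Compose with a continuous function $X_2\to[0,1]$ equal to $0$ on $C_0'$ and to $1$ on $C_1'$. This defines a lower semicontinuous pair $(s_1(0,\cdot),s_1(1,\cdot))$. Define an upper semicontinuous pair $(s_2(\cdot,0),s_2(\cdot,1))$ on $X_1$ in the same way from $(p_j,q_j)$, using the larger pair at each division point.

The nine cases of (2) follow from (3) and (5). Hence (II) gives
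$$e\le\bigwedge_i(u_i\vee v_i)\le\bigvee_j(p_j\wedge q_j)\le c.\qquad\square$$

Both inequalities are deduced in [1] from the same fixed point theorem. The next two results show that, on segments, the second carries geometric information which the first does not.

**Theorem 5.** (i) *Every linear lattice satisfies (P).*

(ii) *A lattice satisfying (P) satisfies (D$_n$) for all $n\ge3$, and in particular is Arguesian.*

(iii) *In a complemented lattice, (II) holds on a pair of segments if and only if the lattice is Arguesian.*

**Proof.** (i) We argue as in Jónsson's proof that linear lattices are Arguesian [8]. Consider two paths as in (P), and let $(\xi,\eta)\in e$. For each $i$ choose $\zeta_i$ with $(\xi,\zeta_i)\in u_i$ and $(\zeta_i,\eta)\in v_i$. Consecutive points $\zeta_i,\zeta_{i+1}$ are related by both members of the larger of the two corresponding pairs, and hence by $d$. Thus $(\zeta_0,\zeta_N)\in d$.

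We can therefore choose $\omega_j$ with $(\zeta_0,\omega_j)\in p_j$ and $(\omega_j,\zeta_N)\in q_j$. The same argument gives $(\omega_0,\omega_M)\in c$. By (3), $(\zeta_0,\xi)\in p_0$ and $(\xi,\zeta_N)\in q_0$, so $(\xi,\omega_0)\in p_0\wedge q_0\le c$. Similarly $(\eta,\omega_M)\in p_M\wedge q_M\le c$. Hence $(\xi,\eta)\in c$.

(ii) Assume the hypothesis of (D$_n$). Let $e$ and $c$ be the two sides of its conclusion, and put $d=(a_1\vee b_1)\wedge(a_n\vee b_n)$. Then
$$(a_1,a_n),\quad(a_1\vee b_1,\ a_n\vee b_n),\quad(b_1,b_n)\tag{6}$$
is an $(e,d)$-path, and
$$(a_1,b_1),\quad(a_1\vee a_2,\ b_1\vee b_2),\quad(a_2,b_2),\quad\dots,\quad(a_n,b_n)\tag{7}$$
is a $(d,c)$-path. The relations (3) hold with equality, so $e\le c$. Modularity follows from Theorem 4(i).

(iii) Every complemented Arguesian lattice is linear, by a theorem of Jónsson [9]. Now apply (i), (ii) and Theorem 4(i). $\square$

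The lattice of a projective plane is complemented and modular, and it is Arguesian exactly when the plane is Desarguesian [9]. On segments, therefore, (I) holds in every projective plane, while (II) holds in exactly the Desarguesian ones.

For arbitrary lattices, the Arguesian law corresponds to payoffs that depend only on the support of the opponent's mixed strategy.

**Theorem 6.** *A lattice is Arguesian if and only if (II) holds on two standard segments for all admissible functions for which $s_1(z,\cdot)$ and $s_2(\cdot,w)$ are constant on $(0,1)$.*

**Proof.** Let $e$ and $c$ be the two sides of (II) for such functions. As in Theorem 4, we obtain paths of the form
$$(u_0,v_0)\le(u_1,v_1)\ge(u_2,v_2),\qquad(p_0,q_0)\ge(p_1,q_1)\le(p_2,q_2)\tag{8}$$
satisfying (3). Put $(a_1,b_1)=(u_0,u_2)$, $(a_2,b_2)=(p_1,q_1)$ and $(a_3,b_3)=(v_0,v_2)$. The hypothesis of (D$_3$) follows from $u_1\wedge v_1\le p_1\vee q_1$. In an Arguesian lattice we then get, using (3) and (8),
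$$e\le(u_0\vee v_0)\wedge(u_2\vee v_2)\le(p_0\wedge q_0)\vee(p_2\wedge q_2)\le c.$$

Conversely, suppose that this restricted form of (II) holds. The functions used to prove modularity in Theorem 4 are constant on $(0,1)$, so $L$ is modular. For $n=3$, delete the first and last terms of (7). The remaining path and (6) have the form (8) and satisfy (3). The substitutions from Lemma 2 preserve both properties and give (5). Assign the three pairs of each path to $0$, $(0,1)$ and $1$. The resulting functions are semicontinuous and satisfy (2), and (II) gives (D$_3$). $\square$

We finally show that no bound on the number of values suffices to test (II).

**Theorem 7.** *For every $k\ge3$ there is a finite lattice $L$ such that:*

(i) *any $k$ elements of $L$ lie in a sublattice isomorphic to a lattice of subspaces;*

(ii) *on every pair of segments, (II) holds whenever $s_1$ and $s_2$ together take at most $k$ values;*

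(iii) *on every pair of segments, (II) fails for some $s_1$ and $s_2$ which together take at most $8k+8$ values.*

*For $k\ge6$ this lattice is Arguesian. The class of lattices in which (II) holds on segments is not definable by finitely many first-order axioms.*

**Proof.** We build a lattice of subspaces arranged around a cycle, and then twist its operations at one edge of the cycle.

*Step 1: the underlying set.* Put $n=2k+1$ and regard $1,\dots,n$ as the vertices of a cycle. Let $F$ be a finite field containing distinct elements $\tau_1,\dots,\tau_n,\tau',\tau''$, and fix $\lambda\in F\setminus\{0,1\}$. Set
$$T_1=\{\tau_n,\tau_1,\tau'\},\qquad T_i=\{\tau_{i-1},\tau_i\}\quad(1<i<n),\qquad T_n=\{\tau_{n-1},\tau_n,\tau''\}.$$
Let $W$ be the space of polynomials over $F$ of degree at most $4$. Let $\varepsilon\in W$ be the constant polynomial $1$, and let $H_i\subset W$ consist of the polynomials vanishing on $T_i$.

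Since $|T_i\cup T_j|\le5$, the evaluations at the points of $T_i\cup T_j$ are linearly independent on $W$. Hence $H_i+H_j$ consists of the polynomials vanishing on $T_i\cap T_j$. Consequently:

(a) $H_i+H_j=W$ for distinct nonadjacent $i,j$;

(b) $\varepsilon\notin H_i+H_j$ for adjacent $i,j$;

(c) $W=H_1\oplus H_n\oplus F\varepsilon$, because $|T_1\cup T_n|=5$.

Let $V=W\oplus F^n$, and let $\beta_1,\dots,\beta_n$ be the standard basis of $F^n$. The *support* of a subspace $x\subset V$ is the set of $i$ such that some vector of $x$ has a nonzero $\beta_i$-coordinate. Define
$$L=\{x: H_i\subset x\text{ for all }i\in\operatorname{supp}x\},\qquad L_j=\{x\in L: j\in\operatorname{supp}x\Rightarrow W\subset x\}.$$
These sets are closed under $+$ and $\cap$.

Call $x\in L$ *mixed* if neither $x\subset W$ nor $W\subset x$. By (a), the support of a mixed element is $\{i\}$ or $\{i,i+1\}$ for some $i$, where $n+1$ means $1$. Write $\pi(x)=i$. An element lies outside $L_j$ exactly when it is mixed and has $j$ in its support. Since $2k<n$, any $k$ elements lie in a common $L_j$.

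*Step 2: the twisted operations.* Let $\sigma:V\to V$ multiply $W$ by $\lambda$ and fix $F^n$ pointwise. It permutes $L$, preserves supports, and fixes every nonmixed element. Define a permutation $\theta_j$ of $L$ by
$$\theta_jx=\begin{cases}\sigma x,&\text{if }x\text{ is mixed and }\pi(x)<j,\\ x,&\text{otherwise.}\end{cases}$$
It preserves each of the sets $L_l$. For $x,y\in L_j$ put
$$x\vee y=\theta_j^{-1}(\theta_jx+\theta_jy),\qquad x\wedge y=\theta_j^{-1}(\theta_jx\cap\theta_jy).\tag{9}$$

We check that (9) does not depend on $j$. Let $j<l$. The support of a mixed element of $L_j\cap L_l$ is either contained in $\{j+1,\dots,l-1\}$ or disjoint from it. The map $\theta_l\theta_j^{-1}$ applies $\sigma$ in the first case and the identity in the second. Two mixed elements comparable under inclusion have nested nonempty supports, so they are treated alike. Nonmixed elements are fixed by $\sigma$. Thus $\theta_l\theta_j^{-1}$ and its inverse preserve inclusion on $L_j\cap L_l$. It is therefore an automorphism of $(L_j\cap L_l,+,\cap)$, as required.

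Each $L_j$ is closed under (9), and $\theta_j$ maps $(L_j,\vee,\wedge)$ isomorphically onto $(L_j,+,\cap)$. The lattice axioms involve at most three elements, so $(L,\vee,\wedge)$ is a lattice and satisfies (i). Assertion (ii) follows from Remark 2(b) and Theorems 4(i) and 5(i). Note that, between a nonmixed element and any other element, the new order is still inclusion.

*Step 3: failure of (D$_n$).* Put
$$a_i=H_i+F\beta_i,\qquad b_i=H_i+F(\beta_i+\varepsilon),\qquad c=W+\Big\{\sum\mu_i\beta_i:\sum\mu_i=0\Big\}.$$

Let $1\le i<n$ and choose $j\notin\{i,i+1\}$. On the elements with support contained in $\{i,i+1\}$, the map $\theta_j$ is either $\sigma$ throughout or the identity throughout. The operations (9) on these elements are therefore $+$ and $\cap$. Using (b), we obtain
$$(a_i\vee a_{i+1})\wedge(b_i\vee b_{i+1})=H_i+H_{i+1}+F(\beta_i-\beta_{i+1})\le c.$$
In the same way, $a_i\vee b_i=H_i+F\varepsilon+F\beta_i\ge F\varepsilon$ for $1\le i\le n$.

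For the remaining edge we compute in $L_2$. The map $\theta_2$ fixes $a_1,a_n,b_n$ and sends $b_1$ to $H_1+F(\beta_1+\lambda\varepsilon)$. By (c),
$$\theta_2\big[(a_1\vee b_1)\wedge(a_n\vee b_n)\big]=(H_1+F\varepsilon)\cap(H_n+F\varepsilon)=F\varepsilon.$$
Since $\theta_2$ fixes $F\varepsilon$, the hypothesis of (D$_n$) holds. On the other hand,
$$\theta_2\big[(a_1\vee a_n)\wedge(b_1\vee b_n)\big]=H_1+H_n+F(\beta_1-\lambda\beta_n).$$
This is not contained in $c=\theta_2c$, because $\lambda\ne1$. The right side of the conclusion of (D$_n$) is at most $c$, so (D$_n$) fails.

The paths (6) and (7) therefore violate (P). They have $3$ and $2n-1$ terms. The lattice $L$ is modular by (i), so the last part of the proof of Theorem 4 turns them into a counterexample to (II) with at most $4n+4=8k+8$ values. This proves (iii).

*Step 4: axioms.* For $k\ge6$, (i) shows that $L$ is Arguesian, since (D$_3$) has six variables. Condition (P) is a set of universal sentences, one for each pair $(N,M)$. If it were equivalent to finitely many first-order axioms, the compactness theorem would show that finitely many of these sentences suffice. Choose $k\ge3$ at least as large as the number of variables in each of them. The corresponding lattice satisfies them all, by (i) and Theorem 5(i), but it does not satisfy (P). This is a contradiction. $\square$

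The idea of twisting one link in a cyclic arrangement of subspace lattices is due to Haiman [10]. He used it to obtain Arguesian lattices that are not linear, by violating his higher Arguesian identities [11], of which the implications (D$_n$) are close relatives. His result does not by itself give Theorem 7, since we do not know that (P) implies those identities. The additional feature of our construction is property (c), which supplies the hypothesis of (D$_n$) and so produces a counterexample to the minimax inequality. We have not determined whether every lattice satisfying (P) is linear.
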